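# What Can Be Learned by Stochastic Convex Optimization?

Claude

*Autonomous unpublished manuscript*

## Abstract

A bounded, Lipschitz stochastic convex problem can be solved from a number of examples that does not depend on the dimension. We ask which learning problems reduce to such a problem, allowing any convex objective and any rule for turning its approximate minimizers into predictors. The answer is governed by adaptivity. Every statistical query algorithm with a constant number of rounds can be compiled into a single convex objective with polynomial parameters. Conversely, for a fixed input distribution and noisy labels, every such objective can be minimized in logarithmically many rounds. We use these ideas to prove two separations. There is a class of binary classifiers that is learnable under every distribution through a convex objective with polynomial parameters, while every generalized linear objective needs exponential ones. In the other direction, staircase functions of depth $T=\lfloor\sqrt n\rfloor$ in $n$ variables are learnable in polynomial time, but the best convex objective for them, in any dimension, has complexity $n^{\Theta(\sqrt T)}$.

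## 1 Introduction

A standard way to solve a learning problem is to replace it by a stochastic convex problem

$$\min_{\mathbf w\in\mathbf W}F_P(\mathbf w),\qquad F_P(\mathbf w)=\mathbb E_{\theta\sim P}[f(\mathbf w;\theta)],\tag{1}$$

and to read a predictor off an approximate minimizer. If $\mathbf W$ is bounded by $B$ in a Hilbert space and $f$ is convex and $L$-Lipschitz, then $O((LB/\epsilon)^2)$ examples suffice to reach accuracy $\epsilon$.

Shalev-Shwartz, Srebro and Sridharan [1] showed that this guarantee holds even when uniform convergence fails. It therefore reaches well beyond the generalized linear objectives that underlie kernel methods. They closed by arguing that supervised learning does not use the extra generality: a loss $\ell(\mathrm{pred}(\mathbf w,x),y)$ that is convex for both labels essentially forces the prediction to be linear in $\mathbf w$.

The guarantee for (1), however, does not require $f$ to be the loss of a prediction. It is enough that every approximate minimizer determines a good predictor. We ask what can be learned with this freedom. Is convex learning more than linear learning? And is there an efficiently learnable problem, accessible to gradient methods, for which no convex objective will do?

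The known limitations are of two kinds. Lower bounds for embeddings and surrogate losses [2, 3, 4] concern linear predictors, and do not apply to a general objective. Feldman, Guzmán and Vempala [5] do treat general objectives, by minimizing them with statistical queries [6]. But their lower bounds apply only to problems that are hard for statistical queries, and gradient descent on non-convex models can simulate any efficient statistical query algorithm [7]. In polynomial dimension, convex learning thus lies between generalized linear learning and statistical query learning. We know of no earlier result that separates it from either.

We show that the resource a convex objective supplies is a small number of *rounds of adaptivity*. An algorithm that asks $r$ rounds of $k$ queries with tolerance $\tau$ can be turned into one convex objective with $LB/\epsilon\le(2k/\tau)^{O(r)}$ (Section 3). When the input distribution is fixed and the labels are noisy, any convex objective can be minimized in $O(\log(LB/\epsilon))$ rounds, with no smoothness or strong convexity assumption (Section 5). In that setting, with all other parameters polynomial,

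$$\text{constantly many rounds}\ \subseteq\ \text{convex learning}\ \subseteq\ \text{logarithmically many rounds}.$$

At the quasi-polynomial scale, convex learning is exactly learning in polylogarithmically many rounds.

Each direction leads to a separation. Three rounds already make convex objectives exponentially stronger than generalized linear ones, for distribution-free binary classification (Section 4). Deep hierarchies, on the other hand, are out of reach. For the staircase functions of Abbe *et al.* [8] we determine the best possible $LB/\epsilon$ up to a constant in the exponent (Section 6). This lower bound extends to noiseless labels.

## 2 Setup and Background

A *learning problem* $\Pi$ consists of a family $\mathcal P$ of distributions on a finite set $\Theta$ and, for each $P\in\mathcal P$, a set of acceptable answers. In supervised learning $\theta=(x,y)$, and the acceptable answers are the predictors with small error.

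A *convex reduction* for $\Pi$ consists of:

- a compact convex subset $\mathbf W$ of a Hilbert space, with $\|\mathbf w\|\le B$ on $\mathbf W$;
- an objective $f(\mathbf w;\theta)$ that is convex and $L$-Lipschitz in $\mathbf w$;
- an accuracy $\epsilon>0$, and a decoder that maps $\mathbf W$ to answers.

We require that for every $P\in\mathcal P$, every $\mathbf w$ with $F_P(\mathbf w)\le\min F_P+\epsilon$ decodes to an answer acceptable for $P$. The *complexity* of the reduction is $M=LB/\epsilon$, and $\mathrm{cvx}(\Pi)$ is the infimum of $M$ over all reductions. Stochastic gradient descent and regularized empirical minimization both solve $\Pi$, with constant probability, from $O(M^2)$ examples [1].

The definition uses exactly what the optimization guarantee provides, namely some $\epsilon$-minimizer. It places no restriction on the dimension, or on the cost of computing $f$ and the decoder. Reductions of this kind appear in [5] and in the work of Chornomaz, Moran and Waknine [9], who study the dimension they require.

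Following [1], an objective is *generalized linear* if

$$f(\mathbf w;\theta)=g(\langle\mathbf w,\phi(\theta)\rangle;\theta)+\omega(\mathbf w),\tag{2}$$

where $g$ is convex and $L_g$-Lipschitz in its first argument and $\omega$ is convex and continuous. We define $\mathrm{lin}(\Pi)$ in the same way as $\mathrm{cvx}(\Pi)$, using only such objectives and taking $L=L_g\max_\theta\|\phi(\theta)\|$. The regularizer $\omega$ is free of charge, and the decoder is still arbitrary.

The closing argument of [1] extends to any objective that bounds the binary classification error pointwise. Suppose $f\ge0$, and $f(\mathbf w;x,y)\ge1$ whenever the classifier given by $\mathbf w$ errs on $(x,y)$. Then the concave function $1-f(\cdot;x,1)$ lies below the convex function $f(\cdot;x,-1)$, so an affine $L$-Lipschitz function $p_x$ lies between them. The hinge losses $(1-p_x)_+$ and $(p_x)_+$ are then no larger than $f$. Any gain must therefore come from objectives that are not pointwise surrogates.

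### Statistical Queries

An *$(r,k,\tau)$-algorithm*, where $\tau\le1$, is a deterministic procedure with $r$ rounds. In round $t$, having received $\mathbf a_1,\dots,\mathbf a_{t-1}\in\mathbb R^k$, it submits a query $\mathbf q_t(\mathbf a_1,\dots,\mathbf a_{t-1};\theta)\in[-1,1]^k$. It receives an arbitrary $\mathbf a_t$ with $\|\mathbf a_t-\mathbb E_P\mathbf q_t\|_\infty\le\tau$. It solves $\Pi$ if its final output is always acceptable. We write

$$\mathrm{depth}(\Pi)=\inf\{\,r\log(2k/\tau):\ \text{some }(r,k,\tau)\text{-algorithm solves }\Pi\,\}.$$

Rounds have mostly been studied in connection with local privacy. Daniely and Feldman [10] showed that a class closed under negation and learnable in one round under every distribution has small margin complexity. Smith, Thakurta and Upadhyay [11] and Dagan and Feldman [12] showed that certain convex problems require interaction. Our first result is a general converse to the simulation in [5]: any interaction with few rounds can be carried out inside a convex problem.

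## 3 Adaptivity from a Convex Objective

**Theorem 1.** *If an $(r,k,\tau)$-algorithm solves $\Pi$, then $\mathrm{cvx}(\Pi)\le(2k/\tau)^{O(r)}$. The domain is a cube of dimension at most $(k+1)^r$. The objective is smooth and strongly convex, and can be evaluated with at most $(k+1)^r$ evaluations of the algorithm's queries.*

The parameter vector will store the answers, and the objective will fit each answer to the query selected by the earlier ones. Such a fit is not convex. But if later rounds have much smaller weight, the curvature of the earlier rounds absorbs the non-convexity. To handle queries that depend discontinuously on the answers we round on several shifted grids, in the spirit of [13].

*Proof.* Let $N=k+1$. For $s\in\{0,\dots,k\}$ let $\Gamma_s=\frac\tau2(\mathbb Z+s/N)$, and let $[\mathbf u]_s$ denote $\mathbf u$ rounded down to $\Gamma_s$ in each coordinate. Choose smooth functions $\beta_s:\mathbb R\to[0,1]$ that vanish within distance $\tau/(16N)$ of $\Gamma_s$ and equal one at distance at least $\tau/(8N)$. We can arrange that $|\beta_s'|\le K$ and $|\beta_s''|\le K^2$, where $1\le K=O(N/\tau)$. Put $b_s(\mathbf u)=\prod_{i=1}^k\beta_s(\mathbf u[i])$.

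A real number is within $\tau/(8N)$ of at most one of the $k+1$ grids. Hence

$$\text{for every }\mathbf u\in\mathbb R^k\text{ there is an }s\text{ with }b_s(\mathbf u)=1.\tag{3}$$

The vector $\mathbf w$ has one block $\mathbf u_\sigma\in[-1,1]^k$ for each string $\sigma$ over $\{0,\dots,k\}$ of length less than $r$. Its dimension is at most $N^r$. For $\sigma=(s_1,\dots,s_t)$, with proper prefixes $\sigma_0,\dots,\sigma_{t-1}$, define

$$\Psi_\sigma(\mathbf w;\theta)=\Big(\prod_{l=1}^t b_{s_l}(\mathbf u_{\sigma_{l-1}})\Big)\,\mathbf q_{t+1}\big([\mathbf u_{\sigma_0}]_{s_1},\dots,[\mathbf u_{\sigma_{t-1}}]_{s_t};\theta\big).$$

The product vanishes near every point where a rounding jumps, and elsewhere the query is locally constant. So $\Psi_\sigma$ is smooth in $\mathbf w$. The objective is

$$f(\mathbf w;\theta)=\sum_\sigma\lambda^{|\sigma|}\,\|\mathbf u_\sigma-\Psi_\sigma(\mathbf w;\theta)\|^2,\qquad\lambda=\frac{\tau}{100k^2K^2N}.\tag{4}$$

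We first check convexity. Fix a direction $\xi=(\xi_\sigma)$. Let $\sigma^{(j)}$ be $\sigma$ with its last $j$ symbols removed, and let $A_\sigma=\sum_{j=1}^{|\sigma|}\|\xi_{\sigma^{(j)}}\|_1$. The product rule gives $\|\partial_\xi\Psi_\sigma\|_\infty\le KA_\sigma$ and $\|\partial_\xi^2\Psi_\sigma\|_\infty\le K^2A_\sigma^2$. Therefore

$$\partial_\xi^2\|\mathbf u_\sigma-\Psi_\sigma\|^2=2\|\xi_\sigma-\partial_\xi\Psi_\sigma\|^2-2\langle\mathbf u_\sigma-\Psi_\sigma,\partial_\xi^2\Psi_\sigma\rangle\ge\|\xi_\sigma\|^2-6kK^2A_\sigma^2 .$$

By Cauchy–Schwarz, $A_\sigma^2\le k\sum_j2^j\|\xi_{\sigma^{(j)}}\|^2$. A string has at most $N^j$ extensions by $j$ symbols, so

$$\partial_\xi^2f\ge\Big(1-6k^2K^2\sum_{j\ge1}(2N\lambda)^j\Big)\sum_\sigma\lambda^{|\sigma|}\|\xi_\sigma\|^2\ge\frac{\lambda^r}2\|\xi\|^2 .$$

Next consider a single coordinate of $\mathbf u_\sigma$. It affects the term of $\sigma$ in (4) and the terms of the proper extensions of $\sigma$. The partial derivative of the latter terms has total absolute value at most

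$$4kK\lambda^{|\sigma|}\sum_{j\ge1}(N\lambda)^j\le\lambda^{|\sigma|}\tau/4.\tag{5}$$

In particular $L\le5N^{r/2}$, and also $B\le N^{r/2}$.

Set $\epsilon=\lambda^r\tau^2/8$. We claim that every $\epsilon$-minimizer satisfies

$$\|\mathbf u_\sigma-\mathbb E_P\Psi_\sigma(\mathbf w;\theta)\|_\infty\le\tau/2\quad\text{for all }\sigma.\tag{6}$$

Suppose a coordinate of $\mathbf u_\sigma$ differs from the corresponding expectation by $d>\tau/2$. That expectation lies in $[-1,1]$ and does not depend on $\mathbf u_\sigma$. Moving the coordinate to it lowers the expected term of $\sigma$ by $\lambda^{|\sigma|}d^2$. By (5), the other terms rise by at most $\lambda^{|\sigma|}d\tau/4$. The net decrease exceeds $\epsilon$, a contradiction.

The decoder starts at the empty string. At $\sigma$ it uses (3) to pick $s$ with $b_s(\mathbf u_\sigma)=1$, gives the algorithm the answer $[\mathbf u_\sigma]_s$, and appends $s$ to $\sigma$. Along this path $\Psi_\sigma$ is exactly the algorithm's next query. By (6) all $r$ answers are within tolerance $\tau$, so the output is acceptable. Finally, $LB/\epsilon\le40(N/\lambda)^r/\tau^2=(2k/\tau)^{O(r)}$. □

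## 4 Convex, but not Generalized Linear

The objective (4) can attach unrelated queries to exponentially many regions of its domain. The same freedom makes uniform convergence fail in [1]. We now show that it also adds learning power, in the standard model of supervised learning.

For a class $\mathcal H$ of binary classifiers, let $\Pi(\mathcal H,\alpha)$ be the problem of finding a classifier with error at most $\alpha$, when $x$ has an arbitrary distribution and $y=h(x)$ for some $h\in\mathcal H$.

**Theorem 2.** *For all large $n$ there is a class $\mathcal H$ of at most $2^n$ classifiers on at most $2^n$ points such that, for every $\alpha\in(0,1/2)$,*

$$\mathrm{cvx}(\Pi(\mathcal H,\alpha))\le(n/\alpha)^{O(1)}\qquad\text{and}\qquad\mathrm{lin}(\Pi(\mathcal H,\alpha))\ge2^{\Omega(n)} .$$

*Proof.* Let $\eta=1/50$, $c=\eta^2/256$, $N=\lceil(1+\eta)^ne^{cn}\rceil$ and $\Delta=N(1+\eta)^{-n}$. Take $N$ instances $x$ and $N$ keys $a$, and give them independent uniform vectors $\mathbf v_x,\mathbf z_a\in\{\pm1\}^n$. Given these vectors, join each $a$ to each $x$ independently with probability $\prod_i\frac{1+\eta\mathbf z_a[i]\mathbf v_x[i]}{1+\eta}$. Let $X_a$ be the set of neighbors of $a$, and let $\mathcal E$ be the set of edges.

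With probability $1-o(1)$, Chernoff bounds give $\Delta/2\le|X_a|\le2\Delta$ for all $a$, and $\langle\mathbf z_a,\mathbf z_{a'}\rangle\le n/2$ for all $a\ne a'$. We also claim that, with probability $1-o(1)$,

$$\frac1n\sum_{x\in I}\langle\mathbf v_x,\mathbf z_a-\mathbf z_{a'}\rangle\ge\frac{\eta n}4\quad\text{for all }a\neq a'\text{ and all }I\subseteq X_a\text{ with }|I|=n.\tag{7}$$

Conditionally on the key vectors and on $X_a$, the vectors $\mathbf v_x$ for $x\in X_a$ are independent, with independent coordinates and mean $\eta\mathbf z_a$. So the left side of (7) has mean at least $\eta n/2$. By Hoeffding's inequality, each instance of (7) fails with probability at most $e^{-\eta^2n^2/128}$. There are at most $N^2(2\Delta)^n=e^{cn^2+O(n)}$ instances, which proves the claim.

Fix a graph with these properties, and put independent uniform signs $G(a,x)$ on its edges. For each key $a$ and sign $\sigma$, let $h_{a,\sigma}(x)=\sigma G(a,x)$ on $X_a$ and $h_{a,\sigma}(x)=-1$ elsewhere. These classifiers form $\mathcal H$.

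*Upper bound.* By Theorem 1 it suffices to give a three-round algorithm with polynomial parameters. Let $\tau=\alpha/(8n)$, and let the target be $h_{a,\sigma}$.

Fix codewords $\psi(x)\in\{\pm1\}^m$ with $m=O(n/\tau^2)$ and $|\langle\psi(x),\psi(x')\rangle|\le\tau m$ for $x\ne x'$. Random codewords have this property. In the first round, query $\mathbb 1[y=1]\psi(x)$. The inner product of the answer with $\psi(x_0)/m$ estimates $P(x_0,1)$ to within $2\tau$, for every $x_0$. Let $U$ be the set of instances whose estimate exceeds $2\tau$. Every instance in $U$ is positive, and $P(x,1)\le4\tau$ outside $U$.

In the second round, query $p=P(y=1,x\notin U)$ and $\mathbf V=\mathbb E[\mathbb 1[y=1,x\notin U]\mathbf v_x]$. If the estimate of $p$ is at most $3\alpha/4$, output the classifier that is positive exactly on $U$. Its error is $p\le\alpha$.

Otherwise $p\ge\alpha/2$. Conditionally on $y=1$ and $x\notin U$, no instance then has probability above $1/n$. This conditional law is therefore a mixture of uniform distributions on $n$-element subsets of $X_a$. By (7), $\langle\mathbf V,\mathbf z_a-\mathbf z_{a'}\rangle\ge\alpha\eta n/8>2n\tau$ for all $a'\ne a$. So the estimate of $\mathbf V$ identifies $a$.

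In the third round, query $P(y=1,h_{a,+}(x)=1)$. This is at least $\alpha/2$ if $\sigma=+$ and zero otherwise, which identifies the target.

*Lower bound.* Consider a reduction of the form (2). Rescale so that $B=L_g=1$ and $\|\phi\|\le1$, and subtract constants so that $g(-1;\theta)=0$. Let $F_{a,\sigma}$ be the population objective when $x$ is uniform on $X_a$ and $y=h_{a,\sigma}(x)$, and let $\mathbf w_{a,\sigma}$ minimize it.

No classifier is acceptable for both signs. Hence $\mathbf w_{a,\sigma}$ is not an $\epsilon$-minimizer of $F_{a,-\sigma}$, and

$$(F_{a,+}-F_{a,-})(\mathbf w_{a,-})-(F_{a,+}-F_{a,-})(\mathbf w_{a,+})>2\epsilon .$$

The regularizer cancels in these differences:

$$|X_a|\,(F_{a,+}-F_{a,-})(\mathbf w)=\sum_{y=\pm1}y\sum_{x\in X_a}G(a,x)\,g(\langle\mathbf w,\phi(x,y)\rangle;x,y).$$

Summing over $a$ gives $2\epsilon|\mathcal E|\le4Z$, where

$$Z=\sup\Big|\sum_{(a,x)\in\mathcal E}G(a,x)\,g_x(\langle\mathbf w_a,\phi_x\rangle)\Big| .$$

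The supremum is over vectors $\mathbf w_a,\phi_x$ of norm at most one and convex 1-Lipschitz functions $g_x$ with $g_x(-1)=0$. Thus $Z$ depends only on the signed graph.

On $[-1,1]$, each $g_x$ is a signed mixture of hinges $(\cdot-b)_+$ with $b\in[-1,1]$, of total weight at most 3. The hinge with $b=1$ is zero there. It follows that $Z\le3(Z_++Z_-)$, where

$$Z_\pm=\sup_{\mathbf w_a,\phi_x,b_x}\ \pm\sum_{(a,x)\in\mathcal E}G(a,x)\,(\langle\mathbf w_a,\phi_x\rangle-b_x)_+ .$$

We bound $\mathbb EZ_\pm$ as in the analysis of the max-norm [14]. The contraction principle removes the positive part. What remains is an inner product of $(\mathbf w_a,1)$ and $(\phi_x,-b_x)$, both of norm at most $\sqrt2$. Grothendieck's inequality and the maximal inequality for $4^N$ sub-Gaussian sums give

$$\mathbb EZ_\pm\le O(1)\cdot\mathbb E\max_{\mathbf s,\mathbf t\in\{\pm1\}^N}\sum_{(a,x)\in\mathcal E}G(a,x)\,\mathbf s[a]\,\mathbf t[x]=O\big(\sqrt{N|\mathcal E|}\big).$$

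Fix signs with $Z=O(\sqrt{N|\mathcal E|})$. Since $|\mathcal E|\ge N\Delta/2$, every generalized linear reduction has $1/\epsilon=\Omega(\sqrt\Delta)=2^{\Omega(n)}$. □

## 5 Minimizing a Convex Objective in Few Rounds

We now turn to the converse of Theorem 1. Call $\Pi$ *$\rho$-bounded*, for $\rho<1$, if there is a distribution $Q$ with

$$(1-\rho)Q\le P\le(1+\rho)Q\qquad\text{for all }P\in\mathcal P.$$

This holds for binary labels whenever the distribution of $x$ is fixed and $|\mathbb E[y\mid x]|\le\rho$: let $Q$ assign uniformly random labels. Random classification noise at rate $(1-\rho)/2$ is an example.

**Theorem 3.** *If a $\rho$-bounded problem has a convex reduction of complexity $M\ge2$, then it is solved by an $(r,k,\tau)$-algorithm with*

$$r=O\Big(\frac1{1-\rho}\log\frac M{1-\rho}\Big),\qquad k,\ \frac1\tau=O\Big(\frac{M^2}{(1-\rho)^2}\Big).$$

The standard guarantee for subgradient descent needs $M^2$ rounds. To do better we run mirror descent with the known function $F_Q$ as the mirror map. The calculation is that of relative smoothness and relative strong convexity [15, 16], and the use of a similar objective as a preconditioner is familiar from [17]. These tools apply here because the Bregman divergence of each individual loss is non-negative, a fact also used in [18].

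We begin with a normalization. Rescale so that $L=B=1$ and $\epsilon=1/M$. Extend each $f(\cdot;\theta)$ to a convex 1-Lipschitz function on the whole space, and replace it by its Moreau envelope with parameter $\epsilon$. The envelope is convex, differentiable and 1-Lipschitz, and lies between $f-\epsilon/2$ and $f$. So we may assume that $f$ is differentiable and that every $\frac1{2M}$-minimizer decodes acceptably.

For a finite non-negative measure $R$ on $\Theta$, write $F_R=\sum_\theta R(\theta)f(\cdot;\theta)$ and

$$D_R(\mathbf w,\mathbf u)=F_R(\mathbf w)-F_R(\mathbf u)-\langle\nabla F_R(\mathbf u),\mathbf w-\mathbf u\rangle .$$

Since each loss is convex, $R\le R'$ implies $0\le D_R\le D_{R'}$. Given $\mathbf w_0\in\mathbf W$ and gradient estimates $\mathbf g_t$, consider the iteration

$$\mathbf w_{t+1}\in\operatorname*{argmin}_{\mathbf w\in\mathbf W}\ \langle\mathbf g_t,\mathbf w\rangle+D_R(\mathbf w,\mathbf w_t),\tag{8}$$

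with ties broken by a fixed rule. The next lemma lets the analysis use a measure $R'$ that differs from $R$. This will allow us to handle noiseless labels in Section 6.

**Lemma 4.** *Suppose $(1-\kappa)R'\le P\le R'$, where $0\le\kappa<1$. Then*

$$F_P(\mathbf w_r)-\min F_P\le\frac{4\kappa^r}{1-\kappa}+2\sum_{t=0}^{r-1}\kappa^{r-1-t}\delta_t,$$

*where $\delta_t=\|\mathbf g_t-\nabla F_P(\mathbf w_t)\|+\sum_{j\in\{t,t+1\}}\|\nabla F_R(\mathbf w_j)-\nabla F_{R'}(\mathbf w_j)\|$.*

*Proof.* Let $\mathbf w^\star$ minimize $F_P$. The optimality condition for (8), together with $\|\mathbf w_{t+1}-\mathbf w^\star\|\le2$, gives

$$\begin{aligned}\langle\nabla F_P(\mathbf w_t),\mathbf w_{t+1}-\mathbf w^\star\rangle&\le2\delta_t+\langle\nabla F_{R'}(\mathbf w_{t+1})-\nabla F_{R'}(\mathbf w_t),\mathbf w^\star-\mathbf w_{t+1}\rangle\\&=2\delta_t+D_{R'}(\mathbf w^\star,\mathbf w_t)-D_{R'}(\mathbf w^\star,\mathbf w_{t+1})-D_{R'}(\mathbf w_{t+1},\mathbf w_t).\end{aligned}$$

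By the definition of $D_P$,

$$F_P(\mathbf w_{t+1})-F_P(\mathbf w^\star)=\langle\nabla F_P(\mathbf w_t),\mathbf w_{t+1}-\mathbf w^\star\rangle+D_P(\mathbf w_{t+1},\mathbf w_t)-D_P(\mathbf w^\star,\mathbf w_t).$$

Combining these with $(1-\kappa)D_{R'}\le D_P\le D_{R'}$ yields

$$\big(F_P(\mathbf w_{t+1})-F_P(\mathbf w^\star)\big)+D_{R'}(\mathbf w^\star,\mathbf w_{t+1})\le\kappa D_{R'}(\mathbf w^\star,\mathbf w_t)+2\delta_t .$$

Both terms on the left are non-negative, so the inequality can be iterated. The total mass of $R'$ is at most $1/(1-\kappa)$, which gives $D_{R'}(\mathbf w^\star,\mathbf w_0)\le4/(1-\kappa)$. □

*Proof of Theorem 3.* Take $R=R'=(1+\rho)Q$, $\kappa=2\rho/(1+\rho)$ and $\delta=(1-\kappa)/(8M)$. Choose the least $r$ with $4\kappa^r/(1-\kappa)\le1/(4M)$. By Lemma 4, it suffices to estimate each gradient to within $\delta$ in one round.

Let $\mathbf g(\theta)=\nabla f(\mathbf w_t;\theta)$. The known operator $\mathbb E_Q[\mathbf g\otimes\mathbf g]$ has trace at most one. So the span $V$ of its eigenvectors with eigenvalue above $\delta^2/4$ has dimension at most $4/\delta^2$. Query the coordinates of $\mathbf g$ in an orthonormal basis of $V$, with tolerance $\delta^2/4$. This estimates the projection of $\mathbb E_P\mathbf g$ on $V$ to within $\delta/2$.

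On $V^\perp$, use the known vector $\mathbb E_Q\mathbf g$. For any unit vector $\mathbf v\in V^\perp$,

$$|\langle\mathbf v,\mathbb E_P\mathbf g-\mathbb E_Q\mathbf g\rangle|\le\rho\,\mathbb E_Q|\langle\mathbf v,\mathbf g\rangle|\le\delta/2 .$$

The total error is at most $\delta$. □

Theorems 1 and 3 together characterize convex learning for these problems.

**Corollary 5.** *Fix $\rho<1$. For every $\rho$-bounded problem,*

$$\Omega\Big(\sqrt{\mathrm{depth}(\Pi)}\Big)\le\log\big(2+\mathrm{cvx}(\Pi)\big)\le O\big(\mathrm{depth}(\Pi)\big).$$

*In particular, a sequence of such problems has convex reductions of quasi-polynomial complexity if and only if it is solvable in polylogarithmically many rounds with quasi-polynomial $k$ and $1/\tau$.*

Some assumption is needed for the left inequality. Identifying a point mass on $\Theta$ has constant convex complexity, using $f(\mathbf w;\theta)=-\mathbf w[\theta]$ on the unit ball, but its depth grows with $|\Theta|$.

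## 6 Efficiently Learnable, but not Convex

Let $x$ be uniform on $\{\pm1\}^n$ and write $\chi_S(x)=\prod_{i\in S}x_i$. For a sequence $\pi=(\pi_1,\dots,\pi_T)$ of distinct indices, let $S_t=\{\pi_1,\dots,\pi_t\}$. The associated *staircase* [8] is

$$m_\pi(x)=\frac1{2T}\sum_{t=1}^T\chi_{S_t}(x)=\frac1{2T}\big(x_{\pi_1}+x_{\pi_1}x_{\pi_2}+\dots+x_{\pi_1}\cdots x_{\pi_T}\big).$$

Under $P_\pi$ the label $y\in\{\pm1\}$ has conditional mean $c_\pi(x)$. A real-valued predictor $h$ is acceptable if $\|h-c_\pi\|\le\|c_\pi\|/4$ in $L_2$. We consider two versions of the problem.

- In the *noisy* version, $c_\pi=m_\pi$.
- In the *noiseless* version, the values $c_\pi(x)\in\{\pm1\}$ are drawn independently with means $m_\pi(x)$. They are then fixed, and the reduction may depend on them.

Both versions are easy for statistical queries. Given $S_{t-1}$, the correlations of $y$ with $\chi_{S_{t-1}\cup\{i\}}$, for $i\notin S_{t-1}$, reveal $\pi_t$. So $\pi$ can be recovered in polynomial time.

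Linear methods do poorly. A space of functions of dimension $d$ captures, on average over $\pi$, at most $d/\binom nt$ of the squared norm of $\chi_{S_t}$. A fixed linear space of predictors for the noisy problem therefore needs dimension $n^{\Omega(T)}$. Convex objectives fall strictly in between.

**Theorem 6.** *Let $n$ be large, let $2\le T\le\sqrt n$, and put $\Lambda=\sqrt{T\log T\log n}$. The following hold for the noisy staircase problem and, with probability $1-o(1)$, for the noiseless one.*

1. *There is a convex reduction of complexity $n^{O(1)}e^{O(\Lambda)}$.*
2. *If $T\ge\log^2n$, every convex reduction has complexity $e^{\Omega(\Lambda)}$, even if it is only required to work for half of the sequences $\pi$.*

For $T=\lfloor\sqrt n\rfloor$ the convex complexity is thus $n^{\Theta(\sqrt T)}$. For $T=\lfloor\log n/\log\log n\rfloor$ it is polynomial, although linear predictors need superpolynomial dimension.

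The upper bound needs a sharper form of Theorem 1, in which the number of queries is paid for only once. Consider a complete $k$-ary tree of depth $r$, with a query $\mathbf q_v(\theta)\in[-1,1]^k$ at each internal node $v$ and an answer at each leaf. We say it *solves $\Pi$ with gap $\gamma$* if every $P\in\mathcal P$ has a path to an acceptable leaf along which the chosen child $j$ of each node $v$ satisfies

$$\mathbb E_P\mathbf q_v[j]\ge\mathbb E_P\mathbf q_v[j']+\gamma\qquad\text{for all }j'\ne j.$$

As in Feldman's construction [19], the objective will be a maximum of many affine functions.

**Lemma 7.** *If such a tree solves $\Pi$ with gap $\gamma\le1$, then $\mathrm{cvx}(\Pi)\le9\sqrt{rk}\,(16/\gamma)^r$.*

*Proof.* Let $\lambda=\gamma/16$ and $\mathbf w=(\mathbf u_1,\dots,\mathbf u_r)$, where each $\mathbf u_l$ is a probability vector in $\mathbb R^k$. For each internal node $v=(j_1,\dots,j_t)$, including the root, put

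$$A_v(\mathbf w;\theta)=-\langle\mathbf u_1,\mathbf q_\emptyset(\theta)\rangle+\sum_{l=1}^t\lambda^l\Big(8\mathbf u_l[j_l]-6-\langle\mathbf u_{l+1},\mathbf q_{(j_1,\dots,j_l)}(\theta)\rangle\Big).$$

Let $f=\max_vA_v$. Then $f$ is convex, $B\le\sqrt r$ and $L\le18\sqrt k$.

The $l$-th bracket is always at most $3$. It is at most $-1$ if $\mathbf u_l[j_l]\le1/2$, and at least $1$ if $\mathbf u_l[j_l]=1$. Since $3\lambda/(1-\lambda)<1$, a maximizing node has $\mathbf u_l[j_l]>1/2$ for every $l$, as otherwise truncating it would increase $A_v$.

Let $(j_1^\star,\dots,j_r^\star)$ be the path for $P$, and let $\mathbf w^\star$ be the corresponding vertex of $\mathbf W$. At $\mathbf w^\star$ the maximum is attained, for every $\theta$, by $v^\star=(j_1^\star,\dots,j_{r-1}^\star)$. Therefore

$$\begin{aligned}F_P(\mathbf w)-F_P(\mathbf w^\star)&\ge\mathbb E_P[A_{v^\star}(\mathbf w;\theta)-A_{v^\star}(\mathbf w^\star;\theta)]\\&\ge\sum_{l=1}^r(\gamma\lambda^{l-1}-8\lambda^l)(1-\mathbf u_l[j_l^\star])=8\sum_{l=1}^r\lambda^l(1-\mathbf u_l[j_l^\star]).\end{aligned}$$

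With $\epsilon=2\lambda^r$, every $\epsilon$-minimizer has $\mathbf u_l[j_l^\star]\ge3/4$ for all $l$, and so determines the leaf. □

*Proof of Theorem 6.* Let $Q$ be uniform on pairs $(x,y)$, so that $P_\pi$ has density $1+yc_\pi(x)$ with respect to $Q$. Set $\rho=T^{-1/10}$, let $\tilde m_\pi$ be $m_\pi$ clipped to $[-\rho,\rho]$, and define

$$e_\pi=y\,(c_\pi-\tilde m_\pi),\qquad e'_\pi=\frac{e_\pi}{1+y\tilde m_\pi}.$$

Both functions are bounded by $4$. Consider the averages

$$\mathbb E_Q[c_\pi\chi_S],\quad\mathbb E_Q[c_\pi c_{\pi'}],\quad\mathbb E_Q[e_\pi e_{\pi'}],\quad\mathbb E_Q[e'_\pi e'_{\pi'}]\qquad(|S|\le T,\ \pi\ne\pi').\tag{9}$$

In the noiseless version, each is an average of $2^n$ independent bounded terms, and its expectation is its value in the noisy version. There are $2^{o(n)}$ such averages. By Chebyshev's inequality, with probability $1-o(1)$ all of them are within $2^{-n/4}$ of their noisy values. We assume this from now on. Let $s=\lceil\sqrt{T\log T/\log n}\,\rceil$.

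*Upper bound.* Build a tree of depth $r=\lceil T/s\rceil$ whose nodes are candidate prefixes of $\pi$. A child extends its parent by $s$ unused indices, or fewer at the last level. Its query is $y$ times the average of the new staircase monomials. Pad with zero queries so that every node has $k=n^s$ children.

In the noisy version, the correct child of a correct prefix has value $1/(2T)$. Any other child has value at most $(1-1/s)/(2T)$, because it is padding or includes a wrong monomial. By (9), both versions have gap at least $1/(4T^2)$. Lemma 7 gives

$$\log\mathrm{cvx}=O\big(s\log n+\lceil T/s\rceil\log T\big)=O(\log n+\Lambda).$$

*Lower bound.* Take a reduction of complexity $M$, normalized as in Section 5, and draw $\pi$ uniformly. We will nearly minimize $F_{P_\pi}$ using only the first half of $\pi$.

Let $\zeta=\exp(-T^{4/5})$. The monomials of a staircase are independent signs, so Hoeffding's inequality gives $Q(\tilde m_\pi\ne m_\pi)\le2\zeta^2$. In the noisy version $e_\pi$ and $e'_\pi$ vanish outside this event. Hence in both versions the last two averages in (9) are at most $\zeta$ in absolute value.

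For any set $J$ of sequences, the Gram matrix of $(e_\pi)_{\pi\in J}$ therefore has operator norm at most $16+\zeta|J|$. So for any vector-valued function $\mathbf g$ with $\|\mathbf g(\theta)\|\le1$,

$$\frac1{|J|}\sum_{\pi\in J}\|\mathbb E_Q[e_\pi\mathbf g]\|^2\le\frac{16}{|J|}+\zeta.\tag{10}$$

The same bound holds for $e'_\pi$.

Let $R=(1+\rho)Q$, and let $R'_\pi$ be the measure with density

$$(1+\rho)(1+e'_\pi)=(1+\rho)\,\frac{1+yc_\pi}{1+y\tilde m_\pi}.$$

Then $(1-\kappa)R'_\pi\le P_\pi\le R'_\pi$, where $\kappa=2\rho/(1+\rho)\le T^{-1/20}$. Run (8) from a fixed $\mathbf w_0$ for $r=\lfloor T/(2s)\rfloor$ steps, using

$$\mathbf g_l=\mathbb E_Q\Big[\Big(1+\frac y{2T}\sum_{t\le(l+1)s}\chi_{S_t}(x)\Big)\nabla f(\mathbf w_l;x,y)\Big].$$

By induction, $\mathbf w_l$ depends only on the first $ls$ entries of $\pi$.

We now bound the expected errors $\delta_l$ in Lemma 4. The density of $P_\pi$ minus the density used in $\mathbf g_l$ is

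$$e_\pi+y(\tilde m_\pi-m_\pi)+\frac y{2T}\sum_{t>(l+1)s}\chi_{S_t},$$

and the density of $R'_\pi-R$ is $(1+\rho)e'_\pi$. There are three kinds of terms.

- For $e_\pi$ and $e'_\pi$, condition on the first $rs$ entries of $\pi$. This fixes all the iterates and leaves at least $(n/2)^{T/2}\ge1/\zeta$ completions. By (10), these terms contribute $O(\sqrt\zeta)$ in expectation.
- The clipping term contributes at most $2\zeta^2$.
- For a monomial with $t>(l+1)s$, condition on the first $ls$ entries, which fixes $\mathbf w_l$. The set $S_t$ is then uniform among $\binom{n-ls}{t-ls}\ge(\sqrt n/2)^s\ge n^{s/3}$ sets. The functions $y\chi_S$ are orthonormal, so Bessel's inequality bounds the expected norm of $\mathbb E_Q[y\chi_{S_t}\nabla f(\mathbf w_l;\cdot)]$ by $n^{-s/6}$. The weights $1/(2T)$ of these terms sum to less than one.

Lemma 4 now gives, for an absolute constant $c>0$,

$$\mathbb E_\pi\big[F_{P_\pi}(\mathbf w_r)-\min F_{P_\pi}\big]=O\big(T^{-r/20}+n^{-s/6}+\sqrt\zeta\big)\le e^{-c\Lambda}.\tag{11}$$

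Here we used $r\log T\ge\Lambda/8$ and $s\log n\ge\Lambda$, and also $T^{4/5}\ge\Lambda$, which follows from $T\ge\log^2n$ for large $n$.

Suppose $M\le e^{c\Lambda}/8$. By (11) and Markov's inequality, $\mathbf w_r$ is a $\frac1{2M}$-minimizer with probability at least $3/4$. The reduction works for half of the sequences, so the predictor $h$ decoded from $\mathbf w_r$ is acceptable with probability at least $1/4$.

But $h$ depends only on the first $\lfloor T/2\rfloor$ entries of $\pi$. Let $\pi'$ be an independent completion of those entries. By Jensen's inequality, $h$ is acceptable for both $\pi$ and $\pi'$ with probability at least $1/16$. In that event $\|c_\pi-c_{\pi'}\|\le\|c_\pi\|/2$, since the two norms are equal.

On the other hand, with probability at least $1-2T/n$ the two staircases share no monomial of degree above $T/2$. In that event (9) gives $\mathbb E_Q[c_\pi c_{\pi'}]\le\|c_\pi\|^2/2$ in both versions, and so $\|c_\pi-c_{\pi'}\|\ge\|c_\pi\|$. Since $2T/n<1/16$, this is a contradiction. □

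### Other Norms and Random Features

By John's theorem, a reduction that is bounded and Lipschitz in any norm on $\mathbb R^d$ gives a Euclidean reduction whose complexity is larger by at most $\sqrt d$. The lower bound therefore holds for every norm, up to dimension $e^{c'\Lambda}$ for a small constant $c'$. Some limit on the dimension is necessary, since an $\ell_1$ problem with one coordinate per hypothesis expresses exhaustive search.

The lower bound also covers randomly chosen objectives, such as those built from random features. If a random reduction works for each $\pi$ with probability at least $1/2$, then some fixed outcome works for half of the sequences.

## 7 Summary

The generality of stochastic convex optimization, identified in [1], does matter for supervised learning. When the objective must bound the binary classification error pointwise, it offers nothing beyond the hinge loss. When it need only have informative minimizers, it can perform any constant number of rounds of statistical queries at polynomial cost, and generalized linear objectives cannot. The additional power is limited. With a fixed input distribution and noisy labels, $O(\log(LB/\epsilon))$ rounds simulate any convex objective, and deep staircases defeat all of them, with or without noise.

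Two questions remain. Corollary 5 determines the logarithm of the convex complexity only up to a square, and we do not have a characterization that is tight up to polynomial factors. We also have no characterization for noiseless, distribution-free learning. In particular, we do not know whether decision lists, or halfspaces without a margin, have convex reductions of polynomial complexity.

## References

[1] S. Shalev-Shwartz, N. Srebro, and K. Sridharan. Stochastic convex optimization. Toyota Technological Institute–Chicago, 2008.

[2] S. Ben-David, N. Eiron, and H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. *J. Mach. Learn. Res.*, 3, 2002.

[3] P. Kamath, O. Montasser, and N. Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. In *COLT*, 2020.

[4] S. Ben-David, D. Loker, N. Srebro, and K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. In *ICML*, 2012.

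[5] V. Feldman, C. Guzmán, and S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. In *SODA*, 2017.

[6] M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 45(6), 1998.

[7] E. Abbe, P. Kamath, E. Malach, C. Sandon, and N. Srebro. On the power of differentiable learning versus PAC and SQ learning. In *NeurIPS*, 2021.

[8] E. Abbe, E. Boix-Adserà, M. Brennan, G. Bresler, and D. Nagaraj. The staircase property: How hierarchical structure can guide deep learning. In *NeurIPS*, 2021.

[9] B. Chornomaz, S. Moran, and T. Waknine. On reductions and representations of learning problems in Euclidean spaces. In *STOC*, 2025.

[10] A. Daniely and V. Feldman. Locally private learning without interaction requires separation. In *NeurIPS*, 2019.

[11] A. Smith, A. Thakurta, and J. Upadhyay. Is interaction necessary for distributed private learning? In *IEEE Symposium on Security and Privacy*, 2017.

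[12] Y. Dagan and V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. In *STOC*, 2020.

[13] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. In *STOC*, 2022.

[14] N. Srebro and A. Shraibman. Rank, trace-norm and max-norm. In *COLT*, 2005.

[15] H. Bauschke, J. Bolte, and M. Teboulle. A descent lemma beyond Lipschitz gradient continuity: First-order methods revisited and applications. *Math. Oper. Res.*, 42(2), 2017.

[16] H. Lu, R. Freund, and Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optim.*, 28(1), 2018.

[17] O. Shamir, N. Srebro, and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. In *ICML*, 2014.

[18] D. Carmon, R. Livni, and A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398, 2023.

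[19] V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. In *NIPS*, 2016.
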